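# Observed Strategies, Local Dominance, and Refined Best Responses in Learning Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark, Fudenberg, and He (2022) show that when agents in the steady-state learning model observe their opponents' strategies, patiently stable profiles survive an iterated deletion procedure. We strengthen this necessary condition and supply a converse in the same environment. In any finite game and under any non-doctrinaire priors, no strategy used in a patiently stable profile is weakly dominated on a neighborhood of that profile. If priors are independent across opponents and generic in the sense of Baire category, and any rule for choosing among payoff-equivalent strategies is allowed, the patiently stable profiles are *exactly* the fixed points of the refined best-response correspondence of Balkenborg, Hofbauer, and Kuzmics. With two players, these are the Nash equilibria that use no weakly dominated or redundant pure strategy. With more players and generic correlated priors we obtain upper and lower bounds, and we determine the stable set in polymatrix games and in games with two strategies per player.

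**Keywords:** learning in games, equilibrium refinements, weak dominance, refined best responses

## 1 Introduction

Steady-state learning models are used to decide which equilibria can persist when inexperienced agents keep entering a population and have to discover how others play. A full answer has two parts: a restriction that learning outcomes obey, and a proof that everything obeying it can occur. Clark, Fudenberg, and He (2022, henceforth CFH) give a restriction for the benchmark case where agents see their opponents' entire strategies after each match. Their Proposition 5 says that patiently stable profiles use only strategies that survive a certain iterated deletion, and it yields backward induction in simple games. It does not say which of the surviving profiles are stable. This paper answers that question for generic priors that are independent across opponents, and so for generic priors in every two-player game.

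We first sharpen the restriction. Under any non-doctrinaire priors, a patiently stable profile uses no strategy that is weakly dominated *near that profile* (Proposition 1). This implies the CFH result and excludes some Nash equilibria that their procedure retains. It also extends their backward induction result to subgame perfection in all games where nobody moves twice along a path (Proposition 2).

Our main result, Proposition 3, is an exact characterization. A strategy is a *refined best response* to a profile if it is a best response on open sets of profiles arbitrarily close to it. In every finite game, for generic independent priors, a profile is patiently stable if and only if each strategy it uses is a refined best response to it. Here agents may break ties between payoff-equivalent strategies in any way. The result covers mixed equilibria, whole continua of equilibria, and equilibria of index zero, and a single profile of priors makes all of them stable. In two-player games without redundant strategies, it follows that the only restrictions valid for all priors are Nash equilibrium and one round of deletion of weakly dominated pure strategies.

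The characterization has two limitations. First, genericity is topological. The priors it covers are dense, but particular priors, such as the uniform one, can select a smaller set. Second, with three or more players and correlated priors we determine the stable set only in two classes of games. In general we obtain bounds, and we show by example that neither bound describes the profiles that are stable under some prior.

The learning model originates with Fudenberg and Levine (1993). Fudenberg and Levine (2006) construct priors that sustain the outcomes of nearly pure subgame-confirmed equilibria in simple games. Fudenberg and He (2026a) prove Nash convergence at any relative rates of patience and lifetime when priors are comparable to Dirichlet distributions, and show that it can fail for other non-doctrinaire priors. Fudenberg and He (2026b) characterize "balanced" learning limits in classes of perfect-information and signaling games. In these papers agents see only the path of play, and the results turn on experimentation, which has no role here. Gonçalves (2022) studies a related selection question for players who sample opponents' play at a vanishing cost.

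The refined best-response correspondence is due to Balkenborg, Hofbauer, and Kuzmics (2013, 2015), who also describe it in two-player games and note that its fixed points match no standard refinement. Hofbauer and Kuzmics (2006) derive the associated dynamic from heterogeneous priors and partial observation of current play. Our contribution is to show that its fixed points are the limits of steady states generated by one fixed prior per population. Local notions of admissibility go back at least to Kalai and Samet (1984) and Mertens (2004). The use of Baire category to find priors with erratic posteriors comes from Freedman (1965), although the posteriors here remain consistent.

## 2 Informal Overview of the Learning Model

Each player role is filled by a continuum of agents, who survive from one period to the next with probability $\gamma$ and discount the future by $\delta$. Agents are matched at random to play a finite game, and afterwards each sees the strategies chosen by her opponents. She takes aggregate play to be constant and updates a full-support prior about it. Since her choice has no effect on what she sees, she always plays a best response to her current belief.

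In a steady state, the play generated by agents of all ages is the play they are learning about. Patiently stable profiles are the limits of steady states as agents become long-lived and then patient. In this limit almost everyone has nearly correct beliefs. What remains to be determined is how the small errors in those beliefs decide between strategies that do equally well against the truth.

## 3 Examples

### 3.1 Surviving Deletion Is Not Enough

P1 and P2 each choose **L** or **R**, and both get 1 if they match and 0 otherwise. P3 gets 0 from **Out**. From **In** she gets 0 against (**L**, **L**), $-1$ against (**R**, **R**), and 1 if the others fail to match.

Every strategy is a strict best response to some profile, so the CFH procedure deletes nothing. Moreover, (**L**, **L**, **Out**) is a Nash equilibrium.

**Claim 1.** *The profile (**L**, **L**, **Out**) is not patiently stable under any non-doctrinaire priors.*

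If P1 and P2 play **R** with probabilities $x$ and $y$, then **In** pays $x+y-3xy$. This is positive near $(0,0)$ except at that point itself, so the claim follows from Proposition 1.

### 3.2 Agents of Different Ages Can Disagree

| | X | Y | Z |
|---|---|---|---|
| **A** | 0, 1 | 3, 0 | 0, 0 |
| **B** | 0, 1 | 0, 0 | 3, 0 |
| **C** | 0, 1 | 2, 0 | 2, 0 |

Every P2 plays **X**, so a P1 agent's choice depends on the relative probability she gives to two strategies she has never seen. With a uniform prior she always finds them equally likely and plays **C**. With other priors, a run of **X**'s can make **Y** seem much more likely than **Z** at some ages and much less likely at others.

**Claim 2.** *Under uniform priors, only (**C**, **X**) is patiently stable. Under generic priors, $(\pi_1,\mathbf X)$ is patiently stable for every mixed strategy $\pi_1$.*

The second statement follows from Proposition 4. Since $\frac12\mathbf A+\frac12\mathbf B$ is weakly dominated by **C**, stable profiles need not be trembling-hand perfect.

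## 4 The Learning Model

There are $I\ge2$ players. Player $i$ has a finite set $S_i$ of at least two pure strategies and a payoff function $u_i$. Write $\Pi_i=\Delta(S_i)$, $\Pi=\times_i\Pi_i$, and $\Pi_{-i}=\times_{j\ne i}\Pi_j$. We extend payoffs multilinearly and identify pure strategies with vertices. Open sets and neighborhoods are relative to these spaces. Two strategies of $i$ are *equivalent* if they give $i$ the same payoff against every opponent profile.

Agents in role $i$ have a *non-doctrinaire* prior, that is, a density $g_i$ on $\Pi_{-i}$ that is positive on the interior. The prior is *independent* if it is a product of densities on the sets $\Pi_j$. With two players every prior is independent.

A history $y$ of length $t$ lists $t$ profiles of opponent strategies. We omit the agent's own past choices, which carry no information. If $f_j(y)$ is the empirical distribution of $j$'s play, the likelihood of $y$ at $\theta\in\Pi_{-i}$ is

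$$
\ell_y(\theta)=\exp\Big(t\sum_{j\ne i}L(f_j(y),\theta_j)\Big),\qquad L(f_j,\theta_j)=\sum_{s\in S_j}f_j(s)\log\theta_j(s),
$$

with $0\log0=0$. A policy maps histories to pure strategies. Whatever the discount factor, it is optimal when it chooses a maximizer of $\int u_i(s_i,\theta)\ell_y(\theta)g_i(\theta)\,d\theta$ after every history $y$.

Given optimal policies, the *aggregate response* is the continuous map $\mathscr R^\gamma:\Pi\to\Pi$ defined by

$$
\mathscr R_i^\gamma(\pi)(s_i)=\sum_{t\ge0}(1-\gamma)\gamma^t\Pr\big[\text{the policy chooses } s_i\text{ after } t\text{ independent draws from }\pi_{-i}\big].
$$

Its fixed points are the steady-state profiles (CFH, Proposition 1). As in CFH, policies may depend on the parameters. We allow any selection of optimal policies.

**Definition 1.** A profile is *stable* under $g=(g_i)_i$ if it is a limit of steady-state profiles along some sequence $\gamma_k\to1$. The set of stable profiles is $\Sigma(g)$.

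This set is closed by a diagonal argument, and it does not depend on $\delta$. It therefore equals CFH's set of $\delta$-stable profiles for each $\delta$, and also their set of patiently stable profiles, which are the limits of $\delta$-stable profiles as $\delta\to1$.

## 5 Patient Stability and Local Dominance

**Definition 2.** Strategy $s_i$ is *locally dominated at* $\pi_{-i}$ if there are $\alpha_i\in\Pi_i$ and a neighborhood $U$ of $\pi_{-i}$ such that $u_i(\alpha_i,\theta)\ge u_i(s_i,\theta)$ for all $\theta\in U$, with strict inequality for some $\theta\in U$. A profile $\pi$ is *locally admissible* if, for each $i$, no strategy in the support of $\pi_i$ is locally dominated at $\pi_{-i}$. The set of such profiles is $\mathcal A$.

A strategy is locally dominated at $\pi_{-i}$ if it is weakly dominated or is not a best response to $\pi_{-i}$. So every profile in $\mathcal A$ is a Nash equilibrium that uses no weakly dominated pure strategy.

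**Proposition 1.** *For all non-doctrinaire priors $g$, we have $\Sigma(g)\subseteq\mathcal A$.*

Consistency of beliefs is not enough for this, because the advantage of $\alpha_i$ may vanish as beliefs converge. The proof shows that any loss from outside $U$ vanishes exponentially faster.

A *valid elimination sequence* in CFH starts with sets $S_i^{(0)}$ obtained by deleting some weakly dominated strategies. At stage $m\ge1$, strategy $s_i$ can be deleted only if, for some $\epsilon>0$, it is not a best response to any full-support conjecture $\sigma\in\Delta(S_{-i})$ with

$$
\sigma\big(S_j^{(m-1)}\mid s_{-ij}\big)\ge1-\epsilon\quad\text{for all }j\ne i\text{ and all }s_{-ij}.\tag{1}
$$

**Proposition 2.** *Let $\pi\in\mathcal A$.*

*(a) Every strategy used in $\pi$ survives every valid elimination sequence.*

*(b) Suppose the game is the normal form of an extensive form where no player moves twice along any path and all chance moves have positive probability. Then $\pi$ induces a Nash equilibrium in every subgame.*

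Together with Proposition 1, part (a) gives CFH's Proposition 5. Claim 1 shows that the improvement is strict even among Nash equilibria. Part (b) contains their Proposition 4, and it allows imperfect information and payoff ties.

## 6 Generic Priors and Patiently Stable Profiles

### 6.1 Refined Best Responses

**Definition 3.** Strategy $s_i$ is a *refined best response* to $\pi_{-i}$ if every neighborhood of $\pi_{-i}$ contains a non-empty open set on which $s_i$ is a best response. The set $\mathcal E$ consists of the profiles $\pi$ such that, for each $i$, every strategy in the support of $\pi_i$ is a refined best response to $\pi_{-i}$.

Thus $\mathcal E$ is the set of fixed points of the correspondence of Balkenborg, Hofbauer, and Kuzmics, stated so as to allow equivalent strategies.

From now on, call $s_i$ a *strict* best response if it does strictly better than every strategy not equivalent to it. A polynomial that is not identically zero on $\Pi_{-i}$ has a nowhere dense zero set. Hence $s_i$ is a refined best response to $\pi_{-i}$ if and only if it is a strict best response to completely mixed profiles arbitrarily close to $\pi_{-i}$. The same fact gives $\mathcal E\subseteq\mathcal A$: if $\alpha_i$ locally dominated a refined best response, the payoff difference would vanish on an open set, and so everywhere.

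### 6.2 The Characterization

Give the space of non-doctrinaire priors, and the subspace of independent ones, the $L^1$ distance. Call a prior *smooth* if it is positive and infinitely differentiable on the interior. For smooth priors and smooth independent priors, convergence means $L^1$ convergence together with uniform convergence of the density and each derivative on compact subsets of the interior.

A property holds for *generic* priors in one of these four spaces if the prior profiles with the property include a countable intersection of open dense sets. The spaces are completely metrizable (Appendix A.3), so such profiles are dense.

**Proposition 3.** *Fix any finite game.*

*(a) For generic independent priors, $\Sigma(g)=\mathcal E$.*

*(b) For generic non-doctrinaire priors, $\mathcal E\subseteq\Sigma(g)\subseteq\mathcal A$.*

*(c) Parts (a) and (b) also hold in the corresponding spaces of smooth priors, if all the sets are restricted to profiles in which no player's strategy is completely mixed.*

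Under generic priors agents are indifferent only between equivalent strategies. So in games without equivalent strategies the optimal policies are unique, and tie-breaking plays no part.

The main task is to make a given $\pi\in\mathcal E$ stable. Starting from any prior, we remove almost all the mass near $\pi_{-i}$ and insert a few exponentially light bumps. The lighter bumps fit the data better, so as an agent ages her posterior moves through a prescribed list of beliefs. We choose the list and the timing so that the right share of the population plays each strategy.

The ages at which beliefs switch depend on actual play, and they do so very sensitively. Matching $\pi$ approximately therefore does not guarantee a nearby steady state. The key step, Lemma 3, moves the bumps so as to multiply this feedback by a scalar while holding the population shares fixed. For a suitable scalar the fixed point is non-degenerate, so it survives sampling noise and the mistakes of young agents. A category argument then handles all of $\mathcal E$ at once.

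### 6.3 Games Where Correlation Does Not Matter

A game is *polymatrix* if $u_i(s)=\sum_{j\ne i}u_{ij}(s_i,s_j)$ for each $i$. Every two-player game is polymatrix. A pure strategy is *redundant* if it is equivalent to a mixture of pure strategies none of which is equivalent to it.

**Proposition 4.**

*(a) In a polymatrix game, for generic non-doctrinaire priors, $\Sigma(g)$ is the set of Nash equilibria that use no weakly dominated or redundant pure strategy. A profile that uses no redundant strategy is stable under some non-doctrinaire priors if and only if it is a Nash equilibrium that uses no weakly dominated pure strategy.*

*(b) If every player has two strategies, then $\Sigma(g)=\mathcal A=\mathcal E$ for generic non-doctrinaire priors, and no other profile is stable under any non-doctrinaire priors.*

### 6.4 Correlated Priors with Three Players

In other games, the set of profiles that are stable under some prior can differ from both $\mathcal E$ and $\mathcal A$.

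First let P1 and P2 have strategies $\{0,1,2\}$, with $0$ strictly dominant, and write $x$ and $y$ for their mixed strategies. P3 gets 0 from **O**, $x_1(2y_2-y_1)$ from **A**, and $x_2(2y_1-y_2)$ from **B**.

**Claim 3.** *The profile $(0,0,\mathbf O)$ is stable under some correlated prior. It is not in $\mathcal E$, and it is not stable under any independent priors.*

Next let P1 and P2 play matching pennies, with payoffs unaffected by P3, and write $x$ and $y$ for their probabilities of heads. P3 gets 0 from **O**, $(2x-1)y$ from **A**, and $(1-2x)(1-y)$ from **B**.

**Claim 4.** *The profile $(\frac12,\frac12,\mathbf O)$ is perfect and locally admissible. But under any non-doctrinaire priors, every stable profile gives **O** probability at most $\frac12$.*

Claims 2 and 4 show that neither perfection nor stability implies the other.

## 7 Conclusion

When agents observe strategies, learning restricts play through dominance near the profile being played. For generic independent priors, it requires exactly that each strategy in use be a refined best response. A sharper prediction cannot hold on any non-empty open set of independent priors if all tie-breaking rules are allowed. It needs assumptions that are not robust to small $L^1$ changes, such as a lower bound on the prior density.

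We have not determined the stable set under such assumptions, or for correlated priors in general games with three or more players.

## Appendix

## A Omitted Proofs

For $f,\theta\in\Pi_{-i}$ write $L(f,\theta)=\sum_{j\neq i}L(f_j,\theta_j)$. We use two facts, both on a single simplex and on $\Pi_{-i}$.

**(L1)** The function $L(p,\cdot)$ is continuous into $[-\infty,0]$ and is uniquely maximized at $p$. The second statement is Gibbs' inequality.

**(L2)** For any set $C$, the function $f\mapsto\sup_{\theta\in C}L(f,\theta)$ is upper semicontinuous. Indeed, fix $\eta\in(0,1)$. Every $f'$ close enough to $f$ satisfies $f'\ge(1-\eta)f$ coordinatewise. Since the logarithms are non-positive, $L(f',\theta)\le(1-\eta)L(f,\theta)$ for all $\theta$.

### A.1 Proof of Proposition 1

The following lemma is a variant of the likelihood comparison in Diaconis and Freedman (1990).

**Lemma 1.** *Let $g_i$ be non-doctrinaire. Let $\varphi$ be a polynomial that is not identically zero on $\Pi_{-i}$ and is non-negative on an open neighborhood $U$ of $p\in\Pi_{-i}$. There are $T$ and $\eta>0$ such that $\mathbb E[\varphi\mid y]>0$ whenever $y$ has length at least $T$ and $\|f(y)-p\|\le\eta$.*

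*Proof.* By (L1) and compactness, there is a real number $b$ with $\sup_{\theta\notin U}L(p,\theta)<b<L(p,p)$. The set $\{\theta\in U:L(p,\theta)>b\}$ is open and non-empty. It therefore contains a closed ball $B$ of completely mixed profiles on which $\varphi>0$.

By (L2) and the boundedness of the logarithms on $B$, there are $c,\eta>0$ such that $\|f-p\|\le\eta$ implies $L(f,\cdot)\le b$ outside $U$ and $L(f,\cdot)\ge b+c$ on $B$. For a history of length $t$ with such an empirical distribution,

$$
\int\varphi\,\ell_y\,g_i\ \ge\ e^{tb}\Big(e^{tc}g_i(B)\min_B\varphi-\max|\varphi|\Big).
$$

The right side is positive for large $t$. ∎

*Proof of Proposition 1.* Let steady states $\pi^k$ converge to $\pi$, with $\gamma_k\to1$. Once $\pi^k$ is within $\eta/2$ of $\pi$, Chebyshev's inequality bounds the probability that $\|f(y)-\pi_{-i}\|>\eta$ at age $t$ by a constant times $1/(t\eta^2)$. Thus, for all $T$ and $\eta>0$,

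$$
\text{the share of role } i \text{ agents with age at least } T \text{ and } \|f(y)-\pi_{-i}\|\le\eta\text{ tends to }1.\tag{2}
$$

Suppose $\alpha_i$ locally dominates $s_i$ at $\pi_{-i}$. Apply Lemma 1 to $\varphi=u_i(\alpha_i,\cdot)-u_i(s_i,\cdot)$. The agents in (2) strictly prefer $\alpha_i$ to $s_i$, so they do not play $s_i$. Hence $\pi_i(s_i)=0$. ∎

### A.2 Proof of Proposition 2

*(a)* We use Lemma 4 of Pearce (1984): in a finite decision problem, an action that is not weakly dominated by a mixed action is a best response to some full-support belief.

Strategies used in $\pi$ are not weakly dominated, so they survive stage 0. Suppose they all survive stage $m-1$. Fix $s_i$ in the support of $\pi_i$ and $\epsilon\in(0,1)$. The polytope

$$K_j=\{\theta_j:\theta_j(S_j^{(m-1)})\ge1-\epsilon\}$$

is a neighborhood of $\pi_j$. Consider the decision problem for $i$ whose states are the profiles of vertices of the $K_j$. If $s_i$ were weakly dominated in this problem, multilinearity would make it locally dominated at $\pi_{-i}$. So $s_i$ is a best response to a full-support distribution over vertex profiles.

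Let $\sigma$ be the induced conjecture on $S_{-i}$. It has full support, because each $s_j$ has positive probability at some vertex of $K_j$. It satisfies (1), because it is a mixture of product measures whose $j$th factors all lie in $K_j$. As $\epsilon$ was arbitrary, $s_i$ survives stage $m$.

*(b)* Suppose that some $s_i$ in the support of $\pi_i$ is not a best response to $\pi_{-i}$ in some subgame. Let $s_i'$ do strictly better there and agree with $s_i$ elsewhere. The players who move on the path to the subgame do not move in it. Therefore

$$u_i(s_i',\theta)-u_i(s_i,\theta)=r(\theta)d(\theta),$$

where $r$ is the probability of reaching the subgame and $d$ is the gain within it. Here $r\ge0$, with strict inequality at completely mixed $\theta$, and $d>0$ near $\pi_{-i}$. So $s_i$ is locally dominated, a contradiction. ∎

### A.3 Proof of Proposition 3

We first check that Baire's theorem applies. The set of all densities is complete in $L^1$. For each $m$, the densities whose zero set has measure less than $1/m$ form an open set. This follows from the bound

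$$\operatorname{Leb}\{g'=0\}\le\operatorname{Leb}\{g\le\eta\}+\|g-g'\|_1/\eta.$$

So the non-doctrinaire priors, identified up to null sets, form a $G_\delta$ set and are completely metrizable. The smooth priors are complete under the sum of the $L^1$ distance and a complete metric for locally uniform convergence of $\log g_i$ and its derivatives. In each case the independent priors form a closed subset, since the product of the marginals depends continuously on the prior in $L^1$.

We now establish four lemmas. The first gives the upper bound.

**Lemma 2.** *In each of the four spaces, for generic priors no agent is ever indifferent between two non-equivalent pure strategies. For such priors, $\Sigma(g)\subseteq\mathcal E$ if the priors are independent or the game is polymatrix.*

*Proof.* Fix a history $y$ and non-equivalent $s_i,s_i'$, and let $\varphi=u_i(s_i,\cdot)-u_i(s_i',\cdot)$. The condition $\int\varphi\,\ell_y\,g_i\ne0$ is open. To see that it is dense, take a smooth product density $h$ supported on a compact interior set where $\varphi$ has a constant non-zero sign. Replace $g_i$ by $(1-\lambda)g_i+\lambda h$, or make this replacement factor by factor in the independent case. The integral becomes a polynomial in $\lambda$ that is non-zero at $\lambda=1$, so it is non-zero for all small $\lambda>0$. There are only countably many such conditions, which proves the first statement.

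Under either hypothesis of the second statement, an agent's expected payoff from $s_i$ is $u_i(s_i,\bar\theta(y))$, where $\bar\theta(y)$ is her posterior mean. Let $\pi\in\Sigma(g)$, $\pi_i(s_i)>0$, and $\epsilon>0$. Apply Lemma 1 to the finitely many polynomials $\epsilon\pm(\theta_j(s_j)-\pi_j(s_j))$. By (2), $s_i$ is chosen at some history $y$ where every coordinate of $\bar\theta(y)$ is within $\epsilon$ of the corresponding coordinate of $\pi_{-i}$. As there are no ties, $s_i$ is a strict best response to $\bar\theta(y)$. Hence it is a refined best response to $\pi_{-i}$. ∎

For the lower bound, fix $\pi\in\mathcal E$ and $\rho>0$, and define

$$
H_j=\{\theta_j:L(\pi_j,\theta_j)>L(\pi_j,\pi_j)-\rho\},\qquad \Phi_j(f_j)=\sup_{\theta_j\notin H_j}L(f_j,\theta_j).
$$

By (L1), $H_j$ is an open neighborhood of $\pi_j$ that shrinks to $\pi_j$ as $\rho\to0$.

A *schedule* for player $i$ consists of the following objects, whose dependence on $i$ we suppress:

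- completely mixed beliefs $\theta^0,\dots,\theta^K\in\times_{j\ne i}H_j$, where $\theta^k$ differs from $\theta^{k-1}$ only in the strategy of one opponent $j(k)$;
- strategies $s^0,\dots,s^K\in S_i$, where $s^k$ is a strict best response to $\theta^k$;
- dates $0=\tau_0<\tau_1<\dots<\tau_K<\tau_{K+1}=\infty$.

Dates measure age in units of expected lifetime. Schedules for all players generate the profile $x^*$ given by

$$
x_i^*=\sum_{k=0}^K(e^{-\tau_k}-e^{-\tau_{k+1}})\,s^k.
$$

For $1\le k\le K$, let $v^k=\log\theta^k_{j(k)}-\log\theta^{k-1}_{j(k)}\in\mathbb R^{S_{j(k)}}$, and abbreviate $x_{j(k)}\cdot v^k$ to $x\cdot v^k$. When every $x^*\cdot v^k$ is positive, define

$$
a_k=\tau_k\,(x^*\cdot v^k),\qquad \tau_k(x)=\frac{a_k}{x\cdot v^k},\qquad F_i(x)=\sum_{k=0}^K\big(e^{-\tau_k(x)}-e^{-\tau_{k+1}(x)}\big)s^k,
$$

with $\tau_0(x)=0$ and $\tau_{K+1}(x)=\infty$. The map $F=(F_i)_i$ is smooth near $x^*$ in the affine hull of $\Pi$, takes values in that hull, and satisfies $F(x^*)=x^*$.

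**Lemma 3.** *For every $\epsilon>0$ there are schedules such that:*

1. *$\|x^*-\pi\|<\epsilon$;*
2. *for each player $i$, $x^*\cdot v^k>0$ for $1\le k\le K$, and $L(x_j^*,\theta_j^0)>\Phi_j(x_j^*)$ for all $j\ne i$;*
3. *$\mathrm{Id}-DF(x^*)$ is invertible on the tangent space of the affine hull of $\Pi$.*

*Proof.* **Step 1: properties 1 and 2.** List the support of $\pi_i$ as $r^1,\dots,r^M$. Choose completely mixed $p^1,\dots,p^M\in\times_{j\neq i}H_j$ such that $r^m$ is a strict best response to $p^m$ and

$$
L(\pi_j,p_j^1)<\dots<L(\pi_j,p_j^M)<L(\pi_j,\pi_j)\quad\text{for all }j\ne i.\tag{3}
$$

This can be done successively. The completely mixed profiles to which $r^m$ is a strict best response form an open set with $\pi_{-i}$ in its closure. So $p^m$ can be taken arbitrarily close to $\pi_{-i}$ with $p_j^m\ne\pi_j$ for every $j$, and (L1) gives (3).

Form the list $\theta^0=p^1,\dots,\theta^K=p^M$ by passing from each $p^m$ to $p^{m+1}$ one opponent at a time. The requirements on $(p^1,\dots,p^M)$ are open. Ties between non-equivalent strategies at an intermediate belief occur only on a nowhere dense set of such tuples. After a small perturbation, each intermediate belief therefore has a strict best response, which we assign to it. To $p^m$ we assign $r^m$.

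The weights $e^{-\tau_k}-e^{-\tau_{k+1}}$ can be any positive numbers that sum to one. Give $p^m$ weight $(1-\zeta)\pi_i(r^m)$ and divide $\zeta$ equally among the intermediate beliefs. If there are none, give $p^m$ weight $\pi_i(r^m)$. Then $x^*\to\pi$ as $\zeta\to0$.

The inequalities in property 2 hold with $\pi$ in place of $x^*$, by (3) and because $\theta_j^0\in H_j$. By (L2), they hold for small $\zeta$. Fix a $\zeta>0$ for which properties 1 and 2 hold.

**Step 2: property 3.** Let $q^k=v^k/(x^*\cdot v^k)$ and $J=DF(x^*)$. Since $F_i(x)=s^0+\sum_{k=1}^Ke^{-\tau_k(x)}(s^k-s^{k-1})$, for a tangent vector $z$ we have

$$
(Jz)_i=\sum_{k=1}^K\tau_ke^{-\tau_k}\,(q^k\cdot z_{j(k)})\,(s^k-s^{k-1}).\tag{4}
$$

For $\lambda$ near 1, put $q_\lambda^k=\lambda q^k+(1-\lambda)\mathbf 1$. Then

$$x^*_{j(k)}\cdot q^k_\lambda=1\qquad\text{and}\qquad q_\lambda^k\cdot z_{j(k)}=\lambda\,q^k\cdot z_{j(k)},$$

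the latter because the coordinates of $z_{j(k)}$ sum to zero.

We construct beliefs that realize the vectors $q_\lambda^k$. Set $\theta_\lambda^0=\theta^0$. Given $\theta_\lambda^{k-1}$, change only its component $j=j(k)$, setting

$$
\theta^k_{\lambda,j}(s)=\theta^{k-1}_{\lambda,j}(s)\,e^{c\,q_\lambda^k(s)},\qquad\text{where } c \text{ solves }\sum_{s\in S_j}\theta^{k-1}_{\lambda,j}(s)\,e^{c\,q_\lambda^k(s)}=1.
$$

At $\lambda=1$, one solution is $c=x^*\cdot v^k>0$, and it reproduces $\theta^k$. The derivative of the sum with respect to $c$ at that solution is

$$
\theta_j^k\cdot q^k=\frac{L(\theta_j^k,\theta_j^k)-L(\theta_j^k,\theta_j^{k-1})}{x^*\cdot v^k}>0.
$$

Applying the implicit function theorem for $k=1,\dots,K$ in turn gives positive solutions $c_k(\lambda)$ for $\lambda$ near 1, with $\theta^k_\lambda\to\theta^k$ as $\lambda\to1$.

Do this for all players with the same $\lambda$, and keep the strategies and dates. For $\lambda$ near 1 the results are again schedules. Neither $x^*$ nor $\theta^0$ has changed, and the new value of $x^*\cdot v^k$ is $c_k(\lambda)>0$. So properties 1 and 2 still hold. By (4), the new derivative is $\lambda J$. The polynomial $\det(\mathrm{Id}-\lambda J)$ equals 1 at $\lambda=0$, so it has finitely many roots. Choose $\lambda$ near 1 that is not a root. ∎

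Fix schedules as in Lemma 3. We next describe priors that make agents follow them.

For player $i$ and opponent $j$, call the values taken by $\theta_j^0,\dots,\theta_j^K$ the *sites* in $\Pi_j$. Each change of site raises $L(x_j^*,\cdot)$, so no site is revisited. We can therefore define the *cost* of a site by

$$a(\theta_j^k)=\sum_{l\le k:\,j(l)=j}a_l.$$

For large $n$, the balls of radius $1/n$ around the sites are disjoint, interior, and contained in $H_j$. Partition $\Pi_j$ into the following weighted cells:

- the ball around each site $z$, with weight $e^{-na(z)}$;
- the rest of $H_j$, with weight $e^{-n^2}$;
- the outer cell $\Pi_j\setminus H_j$, with weight 1.

A *box* $Q\subseteq\Pi_{-i}$ is a product of cells, and its weight $w(Q)$ is the product of their weights. The number of boxes does not depend on $n$. Let $V_n$ be the set of prior profiles such that, for each $i$,

$$
g_i(Q)<2w(Q)\ \text{ for every box},\qquad g_i(Q)>n^{-I}w(Q)\ \text{ for every product of balls}.\tag{5}
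$$

This set is open in each of the four spaces.

**Lemma 4.** *For all sufficiently large $n$, every $g\in V_n$ has a steady-state profile within $\epsilon$ of $\pi$ when $\gamma=e^{-1/n}$.*

*Proof.* Let $G(x)=x-F(x)$. By Lemma 3, (L2), and the inverse function theorem, there is a closed Euclidean ball $N$ around $x^*$ in the affine hull of $\Pi$ with these properties:

- $G$ maps $N$ homeomorphically onto a neighborhood of 0 in the tangent space.
- Every $x\in N$ is within $\epsilon$ of $\pi$ and is positive in each coordinate where $x^*$ is positive.
- For $x\in N$ and each player, all $x\cdot v^k$ are positive and $\tau_1(x)<\dots<\tau_K(x)$.
- For $x\in N\cap\Pi$ and each player $i$, $L(x_j,\theta_j^0)>\Phi_j(x_j)$ for all $j\neq i$.

If the lemma were false, there would be counterexamples $g^n\in V_n$ along a subsequence. All limits below are taken along it.

Choose policies as follows. After history $y$, let $k(y)$ be the smallest index that maximizes $\log\ell_y(\theta^k)-n\sum_{j\neq i}a(\theta_j^k)$. The agent plays $s^{k(y)}$ if it is optimal, and otherwise plays any optimal strategy. Let $\mathscr R^n$ be the aggregate response under these policies when $\gamma=e^{-1/n}$.

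**Step 1: individual behavior.** Fix $i$, a profile $x\in N\cap\Pi$, and $\tau\in(\tau_k(x),\tau_{k+1}(x))$. Let $y^n$ be histories of length $\lfloor n\tau\rfloor$ with $f(y^n)\to x_{-i}$. We show that the agent plays $s^k$ after $y^n$ for large $n$.

Fix $j$ and consider the function $\tau L(x_j,z)-a(z)$ on the sites $z$ in $\Pi_j$. A step $l$ with $j(l)=j$ changes its value by

$$
\tau\,(x\cdot v^l)-a_l=(\tau-\tau_l(x))\,(x\cdot v^l).
$$

This is positive for $l\le k$ and negative for $l>k$. So the unique maximizing site is $\theta_j^k$. The maximum value $m_j$ satisfies

$$m_j\ge\tau L(x_j,\theta_j^0)>\tau\Phi_j(x_j).$$

For each cell in $\Pi_j$, multiply its weight by the supremum over the cell of the $j$th factor of the likelihood. The limit superior of $\frac1n\log$ of this product is:

- $\tau L(x_j,z)-a(z)$ for the ball around $z$;
- $-\infty$ for the rest of $H_j$;
- at most $\tau\Phi_j(x_j)$ for the outer cell, by (L2).

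It is thus strictly below $m_j$ for every cell except the ball around $\theta_j^k$.

Let $Q^*$ be the product of the balls around the $\theta_j^k$. By (5), for every other box $Q$,

$$
\limsup_n\frac1n\log\int_Q\ell_{y^n}g_i^n\ <\ \sum_{j\neq i}m_j\ \le\ \liminf_n\frac1n\log\int_{Q^*}\ell_{y^n}g_i^n.
$$

So the posterior converges to the point mass at $\theta^k$. For large $n$, the optimal strategies are then exactly those equivalent to $s^k$. The comparison of sites also shows that $k(y^n)=k$ for large $n$. Hence the agent plays $s^k$.

**Step 2: aggregate behavior.** Let $x^n\to x$ in $N\cap\Pi$. The age of a random agent has the distribution of $\lfloor n\tau\rfloor$, where $\tau$ is exponential with mean 1. For fixed $\tau>0$, the empirical distribution of $\lfloor n\tau\rfloor$ draws from $x_{-i}^n$ converges to $x_{-i}$ in probability. By Step 1, when $\tau\in(\tau_k(x),\tau_{k+1}(x))$ the probability of playing $s^k$ tends to 1.

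Dominated convergence gives $\mathscr R^n(x^n)\to F(x)$. The same argument applies along any further subsequence. Since $N\cap\Pi$ is compact and $F$ is continuous, $\mathscr R^n\to F$ uniformly on $N\cap\Pi$.

**Step 3: an exact steady state.** Let $P$ be the nearest-point projection onto $\Pi$. It is non-expansive and fixes $x^*$, so it maps $N$ into $N\cap\Pi$. The continuous maps $e_n(x)=\mathscr R^n(Px)-F(Px)$ take values in the tangent space and tend to 0 uniformly on $N$. For large $n$, the map $(G|_N)^{-1}\circ e_n$ therefore sends $N$ continuously into itself. By Brouwer's theorem, some $x\in N$ satisfies

$$
x=F(x)+\mathscr R^n(Px)-F(Px).\tag{6}
$$

If $x_i^*(s)>0$, then $x_i(s)>0$ by the choice of $N$. If $x_i^*(s)=0$, then $s$ does not appear in $i$'s schedule. In that case $F_i(\cdot)(s)\equiv0$, and (6) gives $x_i(s)=\mathscr R_i^n(Px)(s)\ge0$.

Thus $x\in\Pi$, so $Px=x$, and (6) reads $x=\mathscr R^n(x)$. This is a steady state within $\epsilon$ of $\pi$, which contradicts the choice of $g^n$. ∎

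**Lemma 5.** *Let $\pi\in\mathcal E$ and $\epsilon>0$. The prior profiles that have a steady state within $\epsilon$ of $\pi$ for some $\gamma>1-\epsilon$ contain an open dense subset of the non-doctrinaire priors, and of the independent priors. If no $\pi_j$ is completely mixed, the same is true in the two spaces of smooth priors.*

*Proof.* By Lemma 4, it suffices to approximate an arbitrary $g$ by members of $V_n$, for a suitable $\rho$ and all large $n$.

For small $r>0$, let $\kappa_j:\Pi_j\to[0,1]$ be smooth, equal to 0 within distance $r$ of $\pi_j$, and equal to 1 beyond distance $2r$. Choose $\rho$ so that $\kappa_j=0$ on $H_j$ for all $j$, and take schedules from Lemma 3. For player $i$, put $\kappa(\theta)=\prod_{j\ne i}\kappa_j(\theta_j)$ and

$$
g_i^n=\frac1{Z_n}\Big(\kappa g_i+e^{-In^2}g_i+\frac1n\sum_Qw(Q)\,b_Q\Big).\tag{7}
$$

Here the sum runs over products of balls, $b_Q$ is a smooth density supported inside $Q$, and $Z_n$ is the normalizing constant. This prior is non-doctrinaire, and it is smooth if $g_i$ is. Moreover $Z_n\to\int\kappa g_i$, which lies in $(\frac12,1]$ for small $r$.

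The product of the outer cells has weight 1. On every other box $\kappa=0$, and $w(Q)\ge e^{-(I-1)n^2}$ for large $n$. So for large $n$ we have $g_i^n(Q)\le w(Q)$ for all boxes and $g_i^n(Q)\ge w(Q)/(2n)$ for products of balls. This gives (5).

For independent priors, apply (7) separately to each factor, using $\kappa_j$ and the balls in $\Pi_j$. The product satisfies the same upper bound and the lower bound $(2n)^{-(I-1)}w(Q)$. This again gives (5) for large $n$.

In both cases $g_i^n\to\kappa g_i/\int\kappa g_i$ in $L^1$ as $n\to\infty$, and this limit tends to $g_i$ as $r\to0$. That proves density in the $L^1$ topology.

Finally, suppose every $\pi_j$ is on the boundary of $\Pi_j$, and fix a compact subset of the interior of $\Pi_{-i}$. For small $r$, $g_i^n$ is a constant multiple of $g_i$ on a neighborhood of that set. The constant tends to 1 as $n\to\infty$ and then $r\to0$. That proves density in the smooth topology. ∎

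*Proof of Proposition 3.* Take a countable dense subset $D$ of $\mathcal E$. Intersect the open dense sets of Lemma 5 over $\pi\in D$ and $\epsilon=1,\frac12,\frac13,\dots$. Every $g$ in the intersection has $D\subseteq\Sigma(g)$, and so $\mathcal E\subseteq\Sigma(g)$ because $\Sigma(g)$ is closed. Part (a) now follows from Lemma 2, and part (b) from Proposition 1. For part (c), take $D$ dense in the set of profiles in $\mathcal E$ where no player's strategy is completely mixed. ∎

Each of the countably many pairs $(\pi,\epsilon)$ in this proof is served by values of $\gamma$ arbitrarily close to 1, so distinct pairs can be assigned distinct values. A single selection of optimal policies, one for each $\gamma$, therefore makes all of $\mathcal E$ stable in parts (a) and (b).

### A.4 Proof of Proposition 4

*(a)* Proposition 3(b) and Lemma 2 give $\Sigma(g)=\mathcal E$ for generic priors. It remains to show that $s_i$ is a refined best response to $\pi_{-i}$ if and only if it is a best response that is neither weakly dominated nor redundant. For two players this description is due to Balkenborg, Hofbauer, and Kuzmics (2015). We include the short argument.

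A refined best response is a best response by continuity. It is also a strict best response to some completely mixed profile, which rules out weak domination and redundancy.

Conversely, let $s_i$ be a best response that is neither weakly dominated nor redundant. We may assume that some strategy is not equivalent to $s_i$. No mixture of such strategies does at least as well as $s_i$ against every $s_{-i}$. By the minimax theorem, $s_i$ is a strict best response to some $\sigma\in\Delta(S_{-i})$. In a polymatrix game it is then a strict best response to the profile $\theta$ of marginals of $\sigma$. Payoffs are affine in the opponents' profile, so $s_i$ is a strict best response to $(1-\lambda)\pi_{-i}+\lambda\theta$ for every $\lambda\in(0,1]$, and on a neighborhood of each such point. Hence it is a refined best response.

The second statement of (a) follows from the first and Proposition 1.

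*(b)* Let $s_i'$ be $i$'s other strategy, and let $\varphi=u_i(s_i',\cdot)-u_i(s_i,\cdot)$. If $s_i$ is not locally dominated at $\pi_{-i}$, then either $\varphi\equiv0$ or $\varphi$ takes a negative value in every neighborhood of $\pi_{-i}$. In both cases $s_i$ is a refined best response. So $\mathcal A=\mathcal E$, and Propositions 1 and 3(b) apply. ∎

### A.5 Proof of Claim 3

At a completely mixed profile, $(2y_2-y_1)+(2y_1-y_2)>0$, so **A** or **B** has a positive payoff. Thus **O** is not a refined best response, and an agent with an independent prior never plays it.

Let $D$ and $D'$ be the Dirichlet distributions with parameters $(1,4,1)$ and $(1,1,4)$. Give P3 the prior $\frac12D\otimes D+\frac12D'\otimes D'$. After $t$ observations of $(0,0)$, the two components still have equal weight. Her predictive probabilities of $(1,1)$ and $(2,2)$ are each $17/(2(t+6)^2)$, and those of $(1,2)$ and $(2,1)$ are each $8/(2(t+6)^2)$. Since $2\cdot8<17$, both **A** and **B** have negative expected payoffs. So $(0,0,\mathbf O)$ is a steady state for every $\gamma$. ∎

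### A.6 Proof of Claim 4

The profile is perfect, because P1 and P2 already mix completely and P3's trembles do not affect them. The advantage of any mixture over **O** has the form $(2x-1)\psi(y)$, which is non-negative near $(\frac12,\frac12)$ only if it vanishes identically. The payoff differences of P1 and P2 are multiples of $2y-1$ and $2x-1$, so the same reasoning applies to them. Hence the profile is locally admissible.

By Proposition 1, every stable profile has $x=y=\frac12$. Consider a steady state in which both probabilities of heads lie in $[\frac14,\frac34]$. Take a P3 agent of age $t$ who has seen $a$ heads from P1 and $c$ heads from P2. These counts are independent binomial variables, and their largest point probabilities are bounded by some $m_t\to0$, uniformly over such steady states.

For $0\le a\le t$ and $0\le c\le t+1$, define

$$
h(a,c)=\int(2x-1)\,x^a(1-x)^{t-a}\,y^c(1-y)^{t+1-c}\,g_3(x,y)\,dx\,dy.
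$$

The agent's expected payoffs from **A** and **B** are positive multiples of $h(a,c+1)$ and $-h(a,c)$. So she plays **O** only if $h(a,c+1)\le0\le h(a,c)$.

The difference $h(a+1,c)-h(a,c)$ is the integral of $(2x-1)^2$ against a positive weight. So $h$ is strictly increasing in $a$, and $\Pr[h(a,c)=0]\le m_t$. Binomial distributions are unimodal, so the total variation distance between the distributions of $c$ and $c+1$ is also at most $m_t$. Therefore

$$
2\Pr[\mathbf O]\le\Pr[h(a,c+1)\le0]+\Pr[h(a,c)\ge0]\le1+2m_t.
$$

Averaging over ages and letting $\gamma\to1$ proves the claim. ∎
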